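\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Err}{\mathcal E}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}

\title[The sample size of the probabilistic max-plus algorithm]{The sample size of the probabilistic max-plus algorithm: a sharp exponent for constant diffusion matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probabilistic max-plus algorithm (Akian, Fodjo, 2016 and 2017) approximates the value function of a diffusion control problem on $\R^d$ by a maximum of $N$ quadratic forms, one for each simulated path of an uncontrolled process. We ask how $N$ must grow when the time step $h$ goes to zero. We consider driftless switching among constant diffusion matrices lying between $I$ and $\Lambda I$, with quadratic running rewards, a final reward which is a finite maximum of quadratic forms, and exactly computed conditional expectations. Suppose that the paths are Brownian motions started uniformly in the unit ball, and that $M=Nh^{d/2}$ grows like a power of $1/h$. Then, with high probability, the error at the origin with respect to the time-discrete value is at most $M^{-\min(2/d,1/\Lambda)+o(1)}$. An explicit problem attains this exponent. A wider initial law restores the exponent $2/d$.

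We also prove a lower bound which allows variable coefficients and any pruning rule. Consider a first order monotone scheme whose noise has a nondegenerate density, and a subsolution given by maxima of concave quadratic forms. To be $\eps$-accurate near a point where the value function is smooth and strongly convex, it needs at least of the order of $(h(\eps+h))^{-d/2}$ forms. For $h\leq\eps$, this is at least the square of the known static bound $\eps^{-d/2}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

Let $\M$ be a finite set of modes, and let $A^m$, $m\in\M$, be symmetric $d\times d$ matrices such that
\begin{equation}\label{ellip}
I\leq A^m\leq\Lambda I
\end{equation}
in the Loewner order. A linear change of variables brings any finite family of positive definite matrices to this form. A progressively measurable control $\mu$ with values in $\M$ drives the state through $d\xi_s=(A^{\mu_s})^{1/2}dW_s$, where $W$ is a Brownian motion in $\R^d$. For a horizon $T$, the value function is
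\[
v(t,x)=\sup_\mu\E\Big[\int_t^T\ell^{\mu_s}(\xi_s)\,ds+\psi(\xi_T)\;\Big|\;\xi_t=x\Big]\enspace .
\]
We call any polynomial of degree at most $2$ a \emph{quadratic form}. We assume that the $\ell^m$ are quadratic forms and that $\psi=\max_{q\in Z_T}q$ for a finite set $Z_T$ of quadratic forms. The associated Hamilton-Jacobi-Bellman equation is
\begin{equation}\label{HJB}
-\frac{\partial v}{\partial t}-\max_{m\in\M}\Big\{\frac12\tr(A^mD^2v)+\ell^m(x)\Big\}=0,\qquad v(T,\cdot)=\psi\enspace .
\end{equation}

In~\cite{MKH}, McEneaney, Kaise and Han showed that a time discretization of such a problem propagates suprema of quadratic forms. The number of forms explodes, so they prune it at each step. In~\cite{AF16}, Akian and Fodjo replaced pruning by simulation. They draw $N$ paths of an uncontrolled process and keep, at each time, one form for each path. Their time discretization was that of Fahim, Touzi and Warin~\cite{FTW}, which is monotone only under a restrictive condition on the diffusion matrices. In~\cite{AF17}, they removed this condition by using polynomial weights of higher degree. One family of Brownian paths then serves all the modes, whatever the ratio $\Lambda$ in~\eqref{ellip}.

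The error of the time discretization was estimated in~\cite{AF18}. Much less is known about the error due to the finite number of forms. Convergence as $N\to\infty$ for a fixed time step $h$ is stated in~\cite[Section~4]{AF17}. The joint limit is left open in~\cite{AF16}, and we know of no rate for it.

For other methods, both upper and lower bounds are available. In~\cite{AGL}, Akian, Gaubert and Lakhoua bounded the error of the deterministic max-plus finite element method in terms of the projection error multiplied by the number of time steps. In~\cite{GMQ}, Gaubert, McEneaney and Qu showed that approximating one smooth nondegenerate function within $\eps$, by forms with a common Hessian, takes of the order of $\eps^{-d/2}$ forms. This bound is static: it does not say whether projection errors must accumulate in time. In~\cite{ZS}, Zhang and Sun proved lower bounds for stochastic dual dynamic programming which grow with the number of stages. These are obtained on specially constructed multistage problems.

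Here, we determine how $N$ has to depend on $h$. The relevant quantity is
\[
M=Nh^{d/2}\enspace,
\]
which is the order of the number of paths in a cube of side $\sqrt h$ near the origin. We study the algorithm with exact conditional expectations, in the regime where $M$ is a positive power of $1/h$. If the paths start uniformly in the unit ball, we show that the error at the origin, with respect to the time-discrete value, is with high probability at most
\begin{equation}\label{rate}
M^{-\min(2/d,\,1/\Lambda)+o(1)}\enspace .
\end{equation}
A two-mode problem with $\psi(x)=\sum_i|x_i|$ attains this exponent, for every $d\geq1$ and $\Lambda\geq1$. Thus the ratio $\Lambda$, which no longer obstructs monotonicity, reappears in the sample size, where $2\Lambda$ plays the role of a dimension. The reason is that the scheme simulates a process which diffuses less than the controlled ones. We show that a sufficiently wide Gaussian initial law restores the exponent $2/d$.

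The dependence on $h$ is not due to sampling. We prove that it is shared by all subsolutions of monotone schemes with a nondegenerate noise density, provided the forms are less curved than the value function near some point. For a first order scheme and a locally smooth solution, the bound $\eps^{-d/2}$ of~\cite{GMQ} then becomes $(h(\eps+h))^{-d/2}$. This part allows variable coefficients, drifts and continuum-valued controls.

The upper bound rests on the observation that replacing a convex function by a maximum of tangents costs no more than a slight contraction of the noise. No smoothness of $v$ is needed. The lower bound counts contact points with paraboloids. This technique comes from the Alexandrov-Bakelman-Pucci and Krylov-Safonov estimates~\cite{KS}. We use it in the sliding form of Savin~\cite{Sav}; versions for difference schemes are due to Kuo and Trudinger~\cite{KT}.

Section~\ref{sec-algo} recalls the algorithm. The error estimate is proved in Section~\ref{sec-upper}, and the general lower bound in Section~\ref{sec-lower}. In Section~\ref{sec-ex}, we show that the exponent in~\eqref{rate} is attained, and we compare it with the numerical tests of~\cite{AF17}.

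\section{The probabilistic max-plus method of Akian and Fodjo}\label{sec-algo}

\subsection{General description}

Throughout, $|\cdot|$ is the Euclidean norm (and the Lebesgue measure of a set), $B(x,\rho)$ is a closed ball, and $G$ is a standard normal vector in $\R^d$, with law $\gamma$. Let $h\leq1$ be such that $T/h$ is an integer, and let $\T_h=\{0,h,\ldots,T-h\}$.

Write $A^m=I+\sum_ja_{m,j}u_{m,j}u_{m,j}\tp$, a finite sum with $a_{m,j}\geq0$ and $|u_{m,j}|=1$. Fix an integer $k\geq0$ such that $\tr(A^m-I)<4k+2$ for all $m$. The weights of~\cite[Section~3]{AF17} are
\[
p^m(z)=1+\frac1{4k+2}\sum_ja_{m,j}\Big(\frac{(u_{m,j}\cdot z)^{4k+2}}{\E[G_1^{4k+2}]}-1\Big)\enspace .
\]
They are even, and for some constants $c_0,C>0$,
\begin{equation}\label{weights}
c_0\leq p^m(z)\leq C(1+|z|)^{4k+2}\enspace .
\end{equation}
For $|u|=1$, we have $\E[(u\cdot G)^{4k+2}GG\tp]=\E[G_1^{4k+2}]\,(I+(4k+2)uu\tp)$. Hence $p^m\gamma$ is the law of a centered random vector $\zeta^m$ with covariance $A^m$. For~\eqref{HJB}, the scheme of~\cite{AF17} reads $v^h(T,\cdot)=\psi$ and $v^h(t,\cdot)=T_hv^h(t+h,\cdot)$, where
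\begin{equation}\label{scheme}
T_h\phi(x)=\max_{m\in\M}\big\{h\ell^m(x)+\E\,\phi(x+\sqrt h\,\zeta^m)\big\}\enspace .
\end{equation}

The simulated process is
\begin{equation}\label{hatX}
\hat X(t)=U+\sqrt{s_0}\,G+W_t\enspace,
\end{equation}
where $U$ is uniform in $B(0,1)$, $s_0\geq0$ is a fixed parameter, and $U,G,W$ are independent.

The following is~\cite[Algorithm~4.4]{AF17} with one simulated process and two conventions. First, the regression step is replaced by the exact expectation that it estimates; we do not study the Monte Carlo error of that step. Second, the origin, where the value is wanted, is added to the points used at time $0$. Ties are broken by any measurable rule.

\begin{algorithm}\label{algo}
Draw independent copies $\hat X^1,\ldots,\hat X^N$ of $\hat X$, and set $w_T=\psi$. For $t=T-h,\ldots,0$, do the following.

(1) For each point $\bar x=\hat X^i(t)$, and also for $\bar x=0$ if $t=0$:

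\quad(a) choose a measurable map $z\mapsto q_z\in Z_{t+h}$ such that $q_z=w_{t+h}$ at the point $\bar x+\sqrt h\,z$;

\quad(b) for each $m$, compute the quadratic form
\[
q^m(x)=h\ell^m(x)+\E\,q_{\zeta^m}(x+\sqrt h\,\zeta^m)\enspace;
\]

\quad(c) keep one $q^m$ which is maximal at $\bar x$, called the form \emph{attached} to $\bar x$.

(2) Let $Z_t$ be the set of the forms kept, and let $w_t=\max_{q\in Z_t}q$.
\end{algorithm}

The error that we study is the random variable
\[
\Err=v^h(0,0)-w_0(0)\enspace .
\]

\subsection{First properties}

Set $F_t=T_hw_{t+h}$ for $t\in\T_h$, and $F_T=\psi$.

\begin{lemma}\label{lem-basic}
The form $q$ attached to $\bar x$ at time $t$ satisfies
\[
q\leq w_t\leq F_t\leq v^h(t,\cdot),\qquad q(\bar x)=F_t(\bar x)\enspace .
\]
There is a constant $C_*$, independent of $h$, $N$, $t$ and the sample, such that $|w_t|$, $|F_t|$ and $|v^h(t,\cdot)|$ are at most $C_*(1+|x|^2)$, and such that $F_t+C_*|x|^2$ and all the functions $q+C_*|x|^2$, $q\in Z_t$, are convex.
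\end{lemma}

\begin{proof}
We have $q^m(x)\leq h\ell^m(x)+\E\,w_{t+h}(x+\sqrt h\,\zeta^m)$, with equality at $\bar x$. The first assertion follows by backward induction, since $T_h$ is monotone.

Unfolding step (b), every $q\in Z_t$ can be written as
\[
q(x)=\E\Big[\sum_{s\in\T_h,\,s\geq t}h\ell^{m_s}(x+S_s)+\tilde q(x+S_T)\Big]\enspace .
\]
Here $m_s\in\M$ and $\tilde q\in Z_T$ are random, $S$ is a martingale with $S_t=0$ and $\E|S_s|^2\leq d\Lambda T$, and none of them depends on $x$. So the coefficients of $q$ are uniformly bounded. This gives the assertions on $q$ and $w_t$, and then those on $F_t$. By dynamic programming, $v^h(t,x)$ is a supremum of expressions of the same kind, which gives its bound.
\end{proof}

In particular, $\Err=v^h(0,0)-F_0(0)\geq0$.

\section{An error estimate for the probabilistic max-plus method}\label{sec-upper}

We let $h\to0$, with $N$ depending on $h$ in such a way that
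\begin{equation}\label{regime}
M:=Nh^{d/2}=h^{-b+o(1)}\quad\text{for some }b\in(0,\infty)\enspace .
\end{equation}
We write $O(h^\infty)$ for a quantity which is $O(h^n)$ for every $n$. Constants $c,C>0$ may change from line to line and do not depend on $h$. Define
\[
\kappa=\frac{\Lambda T}{T+s_0},\qquad \alpha_*=\min\Big(\frac2d,\frac1\kappa\Big)\enspace .
\]

\begin{theorem}\label{th-upper}
Apply Algorithm~\ref{algo} to the problem of Section~\ref{sec-int}, and assume~\eqref{regime}. Then, for every $\alpha<\alpha_*$,
\[
\PP(\Err>M^{-\alpha})=O(h^\infty)\enspace .
\]
\end{theorem}

Note that $\alpha_*=\min(2/d,1/\Lambda)$ if $s_0=0$, and that $\alpha_*=2/d$ if $s_0\geq(2\Lambda/d-1)T$.

The proof uses three lemmas. The first one compares the loss due to tangents with a contraction of the noise.

\begin{lemma}\label{lem-shrink}
There is a constant $c_d\in(0,1]$, depending only on $d$, with the following property. Let $\zeta$ have law $p\gamma$, where $p$ is even, of polynomial growth, $p\geq c_0>0$ on $\R^d$, and $p\leq\bar p$ on $B(0,R)$. Let $f\leq F$ be continuous functions of polynomial growth, with $F$ convex. Assume that for every $z\in B(0,R)$ there are a point $y\in B(z,\eta)$ and an affine function $a\leq f$ with $a(y)=F(y)$. If
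\[
0<\theta\leq\min(1/2,R^{-2})\quad\text{and}\quad 0<\eta^2\leq c_dc_0\theta/\bar p\enspace,
\]
then
\[
\E\big[(F-f)(\zeta)\,\mathbf 1_{|\zeta|\leq R}\big]\leq\E F(\zeta)-\E F((1-\theta)\zeta)\enspace .
\]
\end{lemma}

\begin{proof}
Let $D(z)=\E F(z+\eta G)-F(z)$, which is nonnegative on $\R^d$. We first show that
\begin{equation}\label{pointwise}
(F-f)(z)\leq C_dD(z)\quad\text{for }|z|\leq R\enspace .
\end{equation}
Both sides are unchanged when the same affine function is subtracted from $F$ and $f$. So we may assume that $F\geq0=F(z)$. Then
\[
f(z)\geq a(z)=2F(y)-a(2y-z)\geq-F(2y-z)\enspace .
\]
By convexity, $F(2y-z)$ is at most the mean of $F$ on $B(2y-z,\eta)$. This ball lies in $B(z,3\eta)$, where the density of $z+\eta G$ is at least $(2\pi)^{-d/2}e^{-9/2}\eta^{-d}$. Since $F\geq0$, we get~\eqref{pointwise}.

Let $\sigma=1-\theta$. Since $\sigma^{-2}-1\leq8\theta\leq8R^{-2}$, the density of $G$ on $B(0,R)$ is at most $e^4$ times that of $\sigma G$. With $g(s)=\E F(sG)$, we obtain
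\[
\E\big[(F-f)(\zeta)\mathbf 1_{|\zeta|\leq R}\big]\leq e^4C_d\,\bar p\,\E D(\sigma G)
=e^4C_d\,\bar p\,\big(g(\sqrt{\sigma^2+\eta^2})-g(\sigma)\big)\enspace .
\]
The function $g$ is convex and even, hence nondecreasing on $\R_+$. Moreover $\sqrt{\sigma^2+\eta^2}\leq\sigma+\eta^2\leq1$. So the last difference is at most $(\eta^2/\theta)(g(1)-g(\sigma))$. For $c_d$ small enough, the whole expression is at most $c_0(g(1)-g(\sigma))$.

Finally, $H(z)=F(z)+F(-z)-F(\sigma z)-F(-\sigma z)$ is nonnegative by convexity. Since $p$ is even and $p\geq c_0$,
\[
\E F(\zeta)-\E F(\sigma\zeta)=\tfrac12\E H(\zeta)\geq\tfrac{c_0}2\E H(G)=c_0(g(1)-g(\sigma))\enspace .\qedhere
\]
\end{proof}

We next describe the region where the sample is dense enough for this lemma. Fix $\delta>0$ and put $R=\log(1/h)$. Let $\chi(t,x)=0$ if $|x|\leq1/4$, and $\chi(t,x)=|x|^2/(2(s_0+t))\in(0,\infty]$ otherwise. Define
\[
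\theta(t,x)=M^{\delta}\big(e^{\chi(t,x)}/M\big)^{2/d},\qquad
\eta(t,x)=\big(M^{-\delta/2}\theta(t,x)\big)^{1/2}\enspace .
\]
We say that $(t,x)\in\T_h\times\R^d$ is \emph{covered} if $\theta(t,x)\leq M^{-\delta}$. This notion is deterministic. It implies $\chi(t,x)\leq\log M$, hence $|x|\leq R-1$ for small $h$.

\begin{lemma}\label{lem-cover}
There is an event $\Omega_h$ of probability $1-O(h^\infty)$ on which the following holds. For every covered $(t,x)$ and every $|z|\leq R$, the ball $B(x+\sqrt h\,z,\sqrt h\,\eta(t,x))$ contains one of the points $\hat X^i(t+h)$.
\end{lemma}

\begin{proof}
Let $s=s_0+t+h\leq s_0+T$. If $|y-x'|\leq1/2$, the density of $\hat X(t+h)$ at $y$ is
\[
\frac{\PP(|\sqrt s\,G-y|\leq1)}{|B(0,1)|}\geq c\,\PP\big(|\sqrt s\,G-x'|\leq\tfrac12\big)
\geq c\,e^{-|x'|^2/(2s)}\,\PP\big(|\sqrt s\,G|\leq\tfrac12\big)\enspace .
\]
The last step follows by translating the Gaussian density and using the symmetry of the ball. Take $x'=0$ if $|x|\leq1/4$, and $x'=x$ otherwise. The density is then at least $ce^{-\chi(t,x)}$ on $B(x,1/4)$.

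Consider the pairs $(t,Q)$, where $t\in\T_h$ and $Q\subset B(0,R)$ is a dyadic cube of side at least $N^{-1/d}$ with $N\,\PP(\hat X(t+h)\in Q)\geq R^2$. Their number is at most polynomial in $1/h$. Each such cube misses all the points $\hat X^i(t+h)$ with probability at most $e^{-R^2}$. Let $\Omega_h$ be the event that none does.

For small $h$, the ball in the statement lies in $B(x,1/4)\subset B(0,R)$. It contains a dyadic cube $Q$ with
\[
N|Q|\geq cM\eta(t,x)^d=cM^{d\delta/4}e^{\chi(t,x)}\enspace .
\]
Since $M^{d\delta/4}/R^2\to\infty$, the pair $(t,Q)$ is one of those considered.
\end{proof}

The third lemma measures how far a controlled chain goes into the tail of the sample.

\begin{lemma}\label{lem-tail}
Let $Y_0=0$ and $Y_{t+h}=Y_t+\sigma_t\sqrt h\,\zeta_t$. Assume that $\sigma_t\in[0,1]$ and $m_t\in\M$ are functions of $(\zeta_s)_{s<t}$, and that the law of $\zeta_t$ given $(\zeta_s)_{s<t}$ is that of $\zeta^{m_t}$. Let $\Xi=\max_{t\in\T_h}\chi(t,Y_t)$. For $0<\alpha<1/\kappa$ and small $h$,
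\[
\E\big[\min(1,e^{\Xi}/M)^\alpha\big]\leq CR^2M^{-\alpha}\enspace,
\]
uniformly in the choice of $(\sigma_t,m_t)$.
\end{lemma}

\begin{proof}
Choose $\beta>1$ with $\alpha\beta^4\kappa\leq1$. There is $\eps_0>0$ such that $\E e^{\xi\cdot\zeta^m}\leq e^{\beta\Lambda|\xi|^2/2}$ for all $m$ and $|\xi|\leq\eps_0$. Thus $\exp(\xi\cdot Y_t-\beta\Lambda|\xi|^2t/2)$ is a supermartingale when $\sqrt h\,|\xi|\leq\eps_0$.

Take a finite set of unit vectors $u$ such that $|y|\leq\beta\max_uu\cdot y$ for all $y$. The maximal inequality, applied with $\xi=au/(\beta^2\Lambda t_1)$, gives
\begin{equation}\label{maxineq}
\PP\Big(\max_{t\leq t_1}|Y_t|\geq a\Big)\leq C\exp\Big(-\frac{a^2}{2\beta^3\Lambda t_1}\Big)
\quad\text{if }0\leq a\sqrt h\leq\eps_0t_1\enspace .
\end{equation}
With $a=1/4$ and $t_1=h^{1/4}$, we see that $\chi(t,Y_t)=0$ for all $t\leq h^{1/4}$, except with probability $O(h^\infty)$.

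Cover $[h^{1/4},T]$ by $O(R)$ intervals $[t_1/\beta,t_1]$ with $h^{1/4}\leq t_1\leq T$. Let $0\leq s\leq\log M$. Since $s_0+t\geq\Lambda t/\kappa$, the inequality $\chi(t,Y_t)>s$ at a time of such an interval implies $|Y_t|^2\geq a^2:=2s\Lambda t_1/(\beta\kappa)$. For small $h$, \eqref{maxineq} applies and bounds the probability of this event by $Ce^{-\alpha s}$. Therefore $\PP(\Xi>s)\leq CRe^{-\alpha s}$, and
\[
\E e^{\alpha\min(\Xi,\log M)}=1+\int_0^{\log M}\alpha e^{\alpha s}\,\PP(\Xi>s)\,ds\leq CR^2\enspace .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-upper}]
Let $h$ be small, and fix a sample in $\Omega_h$. The functions $w_t$ and $F_t$ are now deterministic.

\emph{Step 1: one time step.} Let $(t,x)$ be covered, let $\theta=\theta(t,x)$, $\eta=\eta(t,x)$ and $m\in\M$. We apply Lemma~\ref{lem-shrink} to $\zeta^m$ and
\[
F(z)=F_{t+h}(x+\sqrt h\,z)+C_*h|z|^2,\qquad f(z)=w_{t+h}(x+\sqrt h\,z)+C_*h|z|^2\enspace .
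\]
Suppose that $t+h<T$ and $|z|\leq R$. Lemma~\ref{lem-cover} gives a sample point $x+\sqrt h\,y$ with $|y-z|\leq\eta$. Let $q$ be the form attached to it. By Lemma~\ref{lem-basic}, the function $q(x+\sqrt h\,\cdot)+C_*h|\cdot|^2$ is convex, is below $f$, and equals $F$ at $y$. Its tangent at $y$ is the required function $a$. If $t+h=T$, then $f=F$ and we take $y=z$.

The conditions on $\theta$ and $\eta$ hold, because $\theta\leq M^{-\delta}$, $\eta^2/\theta=M^{-\delta/2}$, and $\bar p\leq CR^{4k+2}$ by~\eqref{weights}. Moreover, by Lemma~\ref{lem-basic} and $|x|\leq R$,
\[
\E[(F-f)(\zeta^m)\mathbf 1_{|\zeta^m|>R}]=O(h^\infty)\enspace,
\]
which is at most $h\theta$ since $\theta\geq M^{-2/d}$. Hence $\E f(\zeta^m)\geq\E F((1-\theta)\zeta^m)-h\theta$. The quadratic terms on the two sides differ by at most $Ch\theta$. Since $F_t=T_hw_{t+h}$, we obtain
\begin{equation}\label{onestep}
F_t(x)\geq h\ell^m(x)+\E F_{t+h}\big(x+(1-\theta(t,x))\sqrt h\,\zeta^m\big)-Ch\theta(t,x)\enspace .
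\end{equation}

\emph{Step 2: coupling.} On an auxiliary probability space, let $X$ be an optimal chain for $v^h$. That is, $X_0=0$, the mode $m_t$ attains the maximum defining $v^h(t,X_t)$, and $X_{t+h}=X_t+\sqrt h\,\zeta_t$, where $\zeta_t$ has the conditional law of $\zeta^{m_t}$. With the same noise, define
\[
Y_0=0,\qquad Y_{t+h}=Y_t+(1-\theta_t)\sqrt h\,\zeta_t\enspace .
\]
Here $\theta_t=\theta(t,Y_t)$ for $t<\tau$ and $\theta_t=0$ for $t\geq\tau$, where $\tau$ is the first $t\in\T_h$ at which $(t,Y_t)$ is not covered, or $T$ if there is none. Let $\Theta=\max_t\theta_t$. By dynamic programming and~\eqref{onestep},
\begin{align*}
v^h(0,0)&=\E\Big[\sum_{t<\tau}h\ell^{m_t}(X_t)+v^h(\tau,X_\tau)\Big]\enspace,\\
F_0(0)&\geq\E\Big[\sum_{t<\tau}h\ell^{m_t}(Y_t)+F_\tau(Y_\tau)\Big]-C\,\E\Theta\enspace .
\end{align*}
Put $S=1+\max_t(|X_t|+|Y_t|)$ and $D=\max_t|X_t-Y_t|$. We have $v^h(T,\cdot)=F_T=\psi$, and the local Lipschitz constants of $\psi$ and of the $\ell^m$ grow at most linearly. Using Lemma~\ref{lem-basic} on $\{\tau<T\}$, we get
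\[
\Err\leq C\,\E\big[\Theta+SD+S^2\mathbf 1_{\tau<T}\big]\enspace .
\]
Each moment of $V=(\sum_th|\zeta_t|^2)^{1/2}$ is bounded uniformly in $h$, by Minkowski's inequality. The same holds for $S$, by the inequalities of Burkholder and Doob~\cite{Bur}. These also give $\|D\|_{p'}\leq C\|\Theta V\|_{p'}$ for $p'>1$, since $X-Y$ is a martingale with increments $\theta_t\sqrt h\,\zeta_t$. Given $p>1$, H\"older's inequality with $1<p'<p$ then yields
\begin{equation}\label{holder}
\Err\leq C_p\big(\|\Theta\|_p+\|\mathbf 1_{\tau<T}\|_p\big)\enspace .
\end{equation}

\emph{Step 3: conclusion.} Let $\Xi$ be as in Lemma~\ref{lem-tail}, and let $\bar\theta=\min(1,e^\Xi/M)^{2/d}$. Then $\Theta\leq M^\delta\bar\theta$. On $\{\tau<T\}$, we have $\theta(\tau,Y_\tau)>M^{-\delta}$, so $\bar\theta\geq M^{-2\delta}$. For $0<\alpha'<\alpha_*$, we also have $\bar\theta^{\,p}\leq\min(1,e^\Xi/M)^{\alpha'}$. By~\eqref{holder} and Lemma~\ref{lem-tail},
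\[
\Err\leq CM^{2\delta}\big(R^2M^{-\alpha'}\big)^{1/p}\quad\text{on }\Omega_h\enspace .
\]
It remains to choose $\alpha'$, $p$ and $\delta$ such that $\alpha'/p-2\delta>\alpha$.
\end{proof}

\section{A lower bound on the number of quadratic forms}\label{sec-lower}

In this section, the forms may be produced by any method. We consider operators
\[
T_h\phi(x)=\sup_m\Big\{h\ell^m(x)+\int\phi(y)\,P_h^m(x,dy)\Big\}\enspace,
\]
where $m$ ranges over an arbitrary set and the $P^m_h(x,\cdot)$ are nonnegative measures. They act on continuous functions of at most quadratic growth. Fix a ball $B=B(x_0,\rho)$ and a constant $C_0$. We assume that the $\ell^m$ are uniformly bounded on $B$ and that, for all $m$ and $x\in B$,
\begin{subequations}\label{kernel}
\begin{gather}
|P_h^m(x,\R^d)-1|+\Big|\int(y-x)\,P_h^m(x,dy)\Big|\leq C_0h\enspace,\label{kernel1}\\
\int e^{|y-x|/\sqrt h}\,P_h^m(x,dy)\leq C_0\enspace,\label{kernel2}\\
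P_h^m(x,dy)\geq C_0^{-1}h^{-d/2}\,\mathbf 1_{|y-x|\leq\sqrt{dh}}\,dy\enspace .\label{kernel3}
\end{gather}
\end{subequations}
These conditions hold for~\eqref{scheme}. They hold for the Euler scheme with Gaussian increments, when the coefficients are bounded and uniformly elliptic on $B$. They also hold, for small $h$, for the general scheme of~\cite[Theorem~3.3]{AF17}, when its coefficients and the inverse of its reference volatility are bounded on $B$. Indeed, the proof of that theorem bounds the weights from below by a positive constant.

A function $\phi$ is \emph{$\lambda$-convex along} a linear subspace $V$ if $\phi-\frac\lambda2|x|^2$ is convex on every segment of $B$ parallel to $V$.

\begin{theorem}\label{th-lower}
Assume~\eqref{kernel}. Let $\Delta,\eps,\lambda>0$, $1\leq r\leq d$ and $n=\lfloor\Delta/h\rfloor$. Let $u_j,w_j$, $0\leq j\leq n$, be continuous functions of at most quadratic growth, such that:
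\begin{enumerate}
\item[(i)] $w_j\leq u_j+\eps$ on $B$ for all $j$, and $w_0(x_0)\geq u_0(x_0)-\eps$;
\item[(ii)] for $1\leq j\leq n$, $|x-x_0|\leq\rho/2$ and all $m$,
\begin{gather*}
w_{j-1}(x)\leq T_hw_j(x)+\eps h,\qquad u_{j-1}(x)\geq T_hu_j(x)-\eps h,\\
\int_{\R^d\setminus B}(w_j-u_j)^+(y)\,P^m_h(x,dy)\leq\eps h\enspace;
\end{gather*}
\item[(iii)] for $1\leq j\leq n$, $w_j$ is on $B$ the maximum of $N_j$ continuous functions $q$, and each $u_j-q$ is $\lambda$-convex along some subspace of dimension $r$.
\end{enumerate}
There is $c>0$, depending only on $d,\rho,\Delta,C_0$, such that if $h\leq c$ and $\eps\leq c\lambda$, then
\[
h\sum_{j=1}^nN_j\geq c\,\Big(\frac{\lambda}{\eps h}\Big)^{r/2}\enspace .
\]
\end{theorem}

Accuracy from below is required in (i) at one point only. The proof shows that this forces $w_j$ to be within $O(\eps h)$ of a perturbation of $u_j$, on a fixed proportion of space and time. The following lemma bounds the number of functions needed for such an accuracy.

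\begin{lemma}\label{lem-static}
Let $\Gamma:\R^d\to\R$ be convex and $L$-Lipschitz, and let $\mu,\eta>0$. Let $g_1,\ldots,g_N\geq\Gamma$ be continuous functions on $B$, where $g_i$ is $\mu$-convex along a subspace $V_i$ of dimension $r$. Then, with $C$ depending only on $d$ and $\rho$,
\[
\big|\{x\in B:\ \min_ig_i(x)\leq\Gamma(x)+\eta\}\big|\leq C\big(N(\eta/\mu)^{r/2}+L/\mu\big)\enspace .
\]
\end{lemma}

\begin{proof}
Let $\nu=\mu/4$. Let $\mathcal G$ be the set of the $x\in B$ for which there is $p\in\R^d$ with
\begin{equation}\label{touch}
\Gamma(z)\leq\Gamma(x)+p\cdot(z-x)+\tfrac\nu2|z-x|^2\quad\text{for all }z\in\R^d\enspace .
\end{equation}
Such a $p$ is the only subgradient of $\Gamma$ at $x$. So $|p|\leq L$, and $\mathcal G$ is closed.

Let $x,x'\in\mathcal G$, with subgradients $p,p'$. Apply~\eqref{touch} for $x'$ and the subgradient inequality for $x$, both at $z=x'+(p-p')/\nu$. This gives
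\[
\Gamma(x)+p\cdot(x'-x)+|p-p'|^2/(2\nu)\leq\Gamma(x')\enspace .
\]
Adding the symmetric inequality, we get $|p-p'|^2\leq\nu(p-p')\cdot(x-x')$. Hence the map $x\mapsto x-p/\nu$ is $1$-Lipschitz on $\mathcal G$. Its image contains every $y$ with $|y-x_0|\leq\rho-L/\nu$. Indeed, a maximizer $x$ of $\Gamma-\frac\nu2|\cdot-y|^2$ satisfies~\eqref{touch} with $p=\nu(x-y)$, and it lies in $B$ because $|p|\leq L$. Comparing volumes, we obtain $|B\setminus\mathcal G|\leq CL/\mu$.

Let $E_i=\{x\in\mathcal G:\ g_i(x)\leq\Gamma(x)+\eta\}$. Take $x,x'\in E_i$ with $x'-x\in V_i$, and let $z$ be their midpoint. Then
\begin{align*}
\Gamma(x)+\tfrac12p\cdot(x'-x)\leq\Gamma(z)\leq g_i(z)
&\leq\tfrac12(\Gamma(x)+\Gamma(x'))+\eta-\tfrac\mu8|x-x'|^2\\
&\leq\Gamma(x)+\tfrac12p\cdot(x'-x)+\eta-\tfrac\mu{16}|x-x'|^2\enspace .
\end{align*}
So the sections of $E_i$ parallel to $V_i$ have diameter at most $4\sqrt{\eta/\mu}$. Fubini's theorem gives $|E_i|\leq C(\eta/\mu)^{r/2}$.
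\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
We may assume that $x_0=0$, $nh\geq\Delta/2$ and $\sqrt{dh}\leq\rho/2$. All constants below depend only on $d,\rho,\Delta,C_0$. Let $e_j=(u_j-w_j)/\eps$. Then $e_j\geq-1$ on $B$, $e_0(0)\leq1$, and
\begin{equation}\label{super}
e_{j-1}(x)\geq\inf_m\int e_j(y)\,P_h^m(x,dy)-2h\quad\text{for }|x|\leq\rho/2\enspace .
\end{equation}

\emph{Step 1: contact cubes.} Let $K=\max(80/\rho^2,10/\Delta)$. For each parameter $(y,s)\in B(0,K^{-1/2})\times[2,3]$, consider
\[
\phi_j(x)=s-K|x-y|^2-Kjh\enspace .
\]
We have $\phi_0(0)\geq e_0(0)$. We also have $\phi_j(x)\leq-2$ if $j=n$ or $|x|\geq\rho/2$. Let $j-1$ be the largest index for which $e_{j-1}\leq\phi_{j-1}$ at some point $x^*\in B$. Then $1\leq j\leq n$, $|x^*|<\rho/2$, and $e_j>\phi_j$ on $B$.

Let $Q\subset B$ be a cube of the grid $\sqrt h\,\mathbb Z^d$ containing $x^*$. We assign the pair $(j,Q)$ to the parameter $(y,s)$. By~\eqref{kernel1} and~\eqref{kernel2},
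\[
\int\phi_j(z)\,P_h^m(x^*,dz)\geq\phi_{j-1}(x^*)-Ch\enspace .
\]
Outside $B$ we have $e_j-\phi_j\geq e_j$. So, by (ii), the integral of $e_j-\phi_j$ over $\R^d\setminus B$ against $P^m_h(x^*,\cdot)$ is at least $-h$. Now~\eqref{super} and~\eqref{kernel3} give
\[
0\geq(e_{j-1}-\phi_{j-1})(x^*)\geq C_0^{-1}h^{-d/2}\int_Q(e_j-\phi_j)\,dx-Ch\enspace .
\]
Therefore, for a constant $C_1$,
\begin{equation}\label{contact}
e_j\geq\phi_j\text{ on }B,\qquad\frac1{|Q|}\int_Q(e_j-\phi_j)\,dx\leq C_1h\enspace .
\end{equation}

\emph{Step 2: there are many contact cubes.} Suppose that $(y,s)$ and $(y',s')$ receive the same pair $(j,Q)$. The difference of the two functions $\phi_j$ is affine, with gradient $2K(y-y')$. By~\eqref{contact}, its mean absolute value on $Q$ is at most $2C_1h$. By scaling and the equivalence of norms on affine functions, its gradient is at most $C\sqrt h$ in norm, and its value at the center of $Q$ is at most $Ch$ in absolute value.

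So, for fixed $(y',s')$, the point $y$ lies in a ball of radius $C\sqrt h$, and given $y$, the number $s$ lies in an interval of length $Ch$. Each pair thus accounts for a set of parameters of outer measure at most $Ch^{1+d/2}=Ch|Q|$. If $U_j$ is the union of the cubes assigned together with the index $j$, we conclude that
\begin{equation}\label{many}
h\sum_{j=1}^n|U_j|\geq c_1>0\enspace .
\end{equation}

\emph{Step 3: contact cubes need many functions.} Fix $j$ with $U_j\neq\emptyset$. Let $\Gamma$ be the supremum of the affine functions $\phi_j+K|x|^2$ over the parameters with index $j$. It is convex and $2\sqrt K$-Lipschitz. By~\eqref{contact}, the function $e_j+K|x|^2-\Gamma$ is nonnegative on $B$, and it is at most $2C_1h$ on at least half of each cube of $U_j$.

On $B$, the function $e_j+K|x|^2$ is the minimum of the $N_j$ functions $(u_j-q)/\eps+K|x|^2$. Lemma~\ref{lem-static}, with $\mu=\lambda/\eps$ and $\eta=2C_1h$, gives
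\[
|U_j|\leq C\big(N_j(\eps h/\lambda)^{r/2}+\eps/\lambda\big)\enspace .
\]
We insert this in~\eqref{many}. If $\eps/\lambda$ is small enough, the terms $C\eps/\lambda$ contribute at most $c_1/2$, and the result follows.
\end{proof}

\begin{corollary}\label{cor-lower}
Assume~\eqref{kernel} for all small $h$. Let $v$ be continuous on $[0,T]\times\R^d$, with $|v|\leq C_0(1+|x|^2)$. Assume that, on a neighborhood $\mathcal O$ of a point $(t_0,x_0)$ with $t_0<T$, $v$ is of class $\mathcal C^2$ and
\begin{equation}\label{consist}
|v(t,x)-T_h(v(t+h,\cdot))(x)|\leq C_0h^2\enspace .
\end{equation}
Let $\bar Q$ be a symmetric matrix such that $D^2v(t_0,x_0)-\bar Q$ has $r\geq1$ positive eigenvalues. For $t\in\T_h\cup\{T\}$, let $w_t$ be a maximum of at most $N$ quadratic forms with Hessians $\leq\bar Q$. Assume that
\[
w_t\leq T_hw_{t+h}\ \text{ and }\ |w_t-v(t,\cdot)|\leq\eps\ \text{ on }\mathcal O,\qquad w_t\leq C_0(1+|x|^2)\ \text{ on }\R^d\enspace .
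\]
Then, for $\eps+h$ small enough, and with $c>0$ independent of $h$, $\eps$ and the forms,
\[
N\geq c\,\big(h(\eps+h)\big)^{-r/2}\enspace .
\]
\end{corollary}

\begin{proof}
Let $V$ be spanned by eigenvectors for the $r$ positive eigenvalues. For $\rho,\Delta,\lambda$ small enough, $v(t,\cdot)-q$ is $\lambda$-convex along $V$ on $B(x_0,\rho)$, for all the forms $q$ and all $t\in[t_0,t_0+2\Delta]$. We apply Theorem~\ref{th-lower} to $v$ and $w$, starting from the first time of $\T_h$ after $t_0$, with $\eps+C_0h$ in place of $\eps$. The integral in (ii) is $O(h^\infty)$, by~\eqref{kernel2} and the growth bounds.
\end{proof}

For the schemes listed after~\eqref{kernel}, condition~\eqref{consist} follows from Taylor's formula when $v$ is a $\mathcal C^4$ solution of the corresponding equation near $(t_0,x_0)$; see~\cite[Corollary~3.2]{AF17}. The inequality $w_t\leq T_hw_{t+h}$ holds for any pruning of the exact expansion of $T_hw_{t+h}$. For concave forms, as in~\cite{MKH,AF16}, one can take $\bar Q=0$. Then $r=d$ at any point where $D^2v$ is positive definite. In that case, convergence requires $Nh^{d/2}\to\infty$, and an accuracy $\eps\geq h$ requires $N\geq c\,\eps^{-d}$.

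\begin{remark}
The density condition~\eqref{kernel3} is essential to the argument, and noises with finitely many values are not covered. For a random walk on a lattice of step $\sqrt h$, attaching one form to each lattice point reproduces $v^h$ exactly on the lattice. This uses only $h^{-d/2}$ points per unit volume, as a finite difference scheme does.
\end{remark}

\section{Optimality of the exponent}\label{sec-ex}

Let $\mathbf e_1$ be the first basis vector of $\R^d$, and consider the problem
\begin{equation}\label{example}
\M=\{0,1\},\quad A^0=I,\quad A^1=I+(\Lambda-1)\mathbf e_1\mathbf e_1\tp,\quad\ell^m=0,\quad\psi(x)=\sum_{i=1}^d|x_i|\enspace .
\end{equation}
The weights are those given by these expressions of $A^m$, and $Z_T$ consists of the $2^d$ linear forms $\sum_i\pm x_i$. The scheme of~\cite{AF17} requires the simulated covariance to be below all the $A^m$, so $I$ is the largest admissible choice.

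\begin{theorem}\label{th-sharp}
Apply Algorithm~\ref{algo} to~\eqref{example}, with any $d\geq1$, $\Lambda\geq1$ and $4k+3>\Lambda$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that $\Err\geq c\min(1,M^{-2/d})$ for all small $h$, all $N$, and all positions of the sample points.
\item[(b)] Assume~\eqref{regime}, and that $s_0=0$ or $s_0\geq(2\Lambda/d-1)T$. Then
\[
\frac{\log\Err}{\log M}\longrightarrow-\alpha_*\quad\text{in probability as }h\to0\enspace .
\]
\end{enumerate}
\end{theorem}

We use the local limit theorem of Richter~\cite{Ric}, see also~\cite[Chapter~7]{IL}. Consider independent real random variables with a common law, which has mean $0$, variance $1$, a bounded continuous density and a finite exponential moment near the origin. Then the ratio of the density of the normalized sum of $n$ of them to the standard normal density tends to $1$, uniformly on $[-a_n,a_n]$, whenever $a_n=o(n^{1/6})$.

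\begin{proof}
By induction, all the forms are affine, with gradients in $[-1,1]^d$. So $w_t$, $F_t$ and $v^h(t,\cdot)$ are convex and $\sqrt d$-Lipschitz.

Mode $1$ attains the maximum in~\eqref{scheme} for every convex Lipschitz $\phi$. Indeed, let $\Phi$ be the even part of the convex function $z_1\mapsto\E\,\phi(x+\sqrt h\,(z_1,G_2,\ldots,G_d))$. The difference between the terms $m=1$ and $m=0$ is a nonnegative multiple of the covariance of $G_1^{4k+2}$ and $\Phi(G_1)$. Both are nondecreasing functions of $|G_1|$, so this covariance is nonnegative.

Let $S_t$ be the sum of $t/h$ independent copies of $\sqrt h\,\zeta^1$, and let $e_t=v^h(t,\cdot)-w_t\geq0$. From $w_t\leq F_t$ and the previous paragraph, we get
\begin{equation}\label{propagate}
v^h(t,x)=\E\,\psi(x+S_{T-t}),\qquad\Err\geq\E\,e_t(S_t)\enspace,
\end{equation}
where the expectations are taken over $S$ only. The coordinates of $S_t$ are independent and symmetric. If $\pi^i_t$ denotes their densities, then
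\begin{equation}\label{hessian}
D^2v^h(t,x)=2\,\mathrm{diag}\big(\pi^i_{T-t}(x_i)\big)\enspace .
\end{equation}
For $i\geq2$, $\pi_t^i$ is the normal density of variance $t$. By Richter's theorem,
\begin{equation}\label{llt}
\pi^1_t(z)=(1+o(1))\,(2\pi\Lambda t)^{-1/2}e^{-z^2/(2\Lambda t)}\enspace,
\end{equation}
uniformly for $|z|\leq\log(1/h)$ and for grid times $t\leq T$ bounded away from $0$.

\emph{Proof of (a).} By~\eqref{hessian} and~\eqref{llt}, $D^2v^h\geq\lambda I$ for $t\leq T/2$ and $|x|\leq1$, with $\lambda>0$ independent of small $h$. We apply Theorem~\ref{th-lower} to $v^h$ and $w$ at the times $jh$, with $B=B(0,1)$, $\Delta=T/2$, $r=d$ and any $\eps>\Err$. Either $\eps>c\lambda$, or $TN\geq c(\lambda/(\eps h))^{d/2}$. This proves (a).

\emph{Proof of (b).} By (a) and Theorem~\ref{th-upper}, it suffices to prove the following: if $s_0=0$ and $\alpha>1/\Lambda$, then $\PP(\Err\geq M^{-\alpha})\to1$.

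Fix $0<t_*<t_1<T$, and put $t_0=h\lfloor t_*/h\rfloor$ and $J=\T_h\cap[t_0,t_1]$. Let
\[
a=4+\sqrt{2t_1\log M},\qquad y=a\,\mathbf e_1\enspace .
\]
Let $N_t$ be the number of points $\hat X^i(t)$ in $B(y,2)$. Such a point has $W_t\cdot\mathbf e_1\geq a-3$. Hence, for $t\in J$,
\[
\E N_t\leq Ne^{-(a-3)^2/(2t_1)}=o(N/M)=o(h^{-d/2})\enspace .
\]
By Markov's inequality, with probability tending to $1$,
\begin{equation}\label{few}
h\sum_{t\in J}N_t\leq h^{-d/2}\enspace .
\end{equation}
We fix such a sample. By~\eqref{hessian} and~\eqref{llt}, $D^2v^h\geq\lambda I$ on $J\times B(y,2)$, where
\[
\lambda=c\exp\Big(-\frac{(a+2)^2}{2\Lambda(T-t_1)}\Big)=M^{-t_1/(\Lambda(T-t_1))+o(1)}\enspace .
\]

We claim that $e_t(x)>c_2\lambda$ for some $(t,x)\in J\times B(y,2)$, where $c_2\in(0,1/16)$ is a small constant independent of $h$. Suppose instead that $e_t\leq\eps:=c_2\lambda$ on this set.

We first show that, for $t\in J$, a form $q$ attached to a point $\bar x\notin B(y,2)$ cannot satisfy $q(x)=w_t(x)$ at a point $x\in B(y,1)$. Otherwise, the convex function $F_t-q$ vanishes at $\bar x$ and is at most $\eps$ at $x$, so it is at most $\eps$ on $[x,\bar x]$. The subsegment of length $1$ starting at $x$ lies in $B(y,2)$. On it,
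\[
0\leq v^h(t,\cdot)-q\leq e_t+(F_t-q)\leq2\eps\enspace .
\]
But $v^h(t,\cdot)-q$ is $\lambda$-convex there, so its value at the midpoint is at most $2\eps-\lambda/8<0$. This is impossible.

Thus $w_t$ is, on $B(y,1)$, a maximum of at most $N_t$ affine functions. We apply Theorem~\ref{th-lower} at the times $t_0+jh$, with $B=B(y,1)$, $\Delta=t_1-t_*$ and $r=d$. Its constant does not depend on $y$ or $\lambda$. It gives
\[
h\sum_{t\in J}N_t\geq c\,c_2^{-d/2}h^{-d/2}\enspace,
\]
which contradicts~\eqref{few} if $c_2$ is small enough. This proves the claim.

Since $e_t$ is $2\sqrt d$-Lipschitz, the claim gives $\int_{B(y,3)}e_t\,dx\geq c\lambda^{d+1}$ for some $t\in J$. By~\eqref{propagate} and~\eqref{llt},
\[
\Err\geq c\lambda^{d+1}\exp\Big(-\frac{(a+3)^2}{2\Lambda t_0}\Big)=M^{-\alpha_1+o(1)},
\qquad\alpha_1=\frac1\Lambda\Big(\frac{t_1}{t_*}+\frac{(d+1)t_1}{T-t_1}\Big)\enspace .
\]
If $t_1$ is small and $t_*$ is close enough to $t_1$, then $\alpha_1<\alpha$.
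\end{proof}

Suppose that one wants $\Err$ to be of the order of $h$, like the error of a first order scheme. With $s_0=0$, Theorems~\ref{th-upper} and~\ref{th-sharp} place the worst-case threshold at
\[
N=h^{-d/2-\max(d/2,\,\Lambda)+o(1)}\enspace .
\]
With $s_0\geq(2\Lambda/d-1)T$, the threshold is $N=h^{-d+o(1)}$. By Theorem~\ref{th-sharp}(a), no placement of the points has a better worst-case exponent. Changing $s_0$ affects neither the scheme $T_h$ nor its monotonicity.

In the two-dimensional tests of~\cite[Section~5]{AF17}, the correlation of two stocks switches between two opposite values. More paths were needed for $\pm0.8$ than for $\pm0.4$, and the higher degree of the weights is suggested there as a possible reason. Our results suggest a second one. Any common reference covariance gives $\Lambda\geq1.8/0.2=9$ in the first case, whereas $\Lambda=1.4/0.6=7/3$ is possible in the second. For $d=2$ and $\Lambda=9$, the two thresholds above are $h^{-10}$ and $h^{-2}$, for every admissible degree. This comparison is only indicative, because those tests use volatilities linear in the state and sampled expectations, and Theorem~\ref{th-upper} covers neither.

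\end{document}
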